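\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\frag}{\operatorname{frag}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}

\title{\bfseries Provable and Checkable Convergence\\ in Bayesian Sampling of Very Sparse DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chains on Bayesian network structures are usually run with no guarantee that they reach the posterior. We give two guarantees for very sparse graphs of bounded indegree, using a move that resamples the parents of a group of nodes while keeping the group connected. First, convergence can be read from the output: for arbitrary local scores and any start, if a long enough run returns graphs whose components are small, in the sense of an explicit exponential moment, then its output is close to the posterior in total variation. For components of logarithmic size, the run and a test of this condition take polynomial time. Second, let data on $n$ variables with $r$ states be drawn from the Bayesian model itself, with a structure prior that charges a factor of at least $11rn$ per arc. Then an annealed version of the chain approximately samples the posterior in polynomial time \emph{at every sample size}, with no assumption on faithfulness or signal strength. For other likelihoods we obtain quasi-polynomial time.
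\end{abstract}

\section{INTRODUCTION}

The Bayesian approach to learning a Bayesian network describes the uncertainty about its structure by a posterior distribution on directed acyclic graphs (DAGs) \citep{Heckerman1995}. Computing with this distribution is hard. Finding a mode is NP-hard even with two parents per node \citep{Chickering1996}, and exact samplers take exponential time in the number of nodes $n$, the best published bound we know being $O(2.829^n)$ \citep{Talvitie2019,Harviainen2024}.

Larger networks are handled by Markov chain Monte Carlo (MCMC). \citet{Nikzad2025} recently made such chains much faster, and found that the most reliable ones use moves that resample whole parent sets; \citet{Nikzad2026} add further moves of this kind. Their aim is an accurate approximation of the posterior, however diffuse it is. But convergence is guaranteed only in the limit, and on large networks the evidence for it is that independent runs agree. Two questions remain. Can the output of a chain ever prove that no important region was missed? And is polynomial time enough when the data leave the structure uncertain?

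Existing theory says little about either. For general chains, diagnosing convergence is computationally hard \citep{Bhatnagar2011}. \citet{Zhou2023} prove rapid mixing for a chain on equivalence classes of Gaussian DAGs, but their assumptions on signal strength make the posterior concentrate on a single class. We answer both questions affirmatively for very sparse DAGs of bounded indegree.

In Section~\ref{se:moves}, we introduce \emph{connected moves}. Like the edge reversal and Markov blanket moves used by \citet{Nikzad2025}, they resample the parents of several nodes that stay connected. For groups of $O(\log n)$ nodes, a move takes polynomial time.

In Section~\ref{se:check}, we bound the distance between the output of the chain and the posterior by a quantity that depends \emph{only on the output}. It is small if the size of the components has a tail decaying exponentially faster than $2^{-k}$. The local scores are arbitrary, so a chain that is trapped away from the posterior must reveal this by producing large components. We get a convergence test that is sound on every input.

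In Section~\ref{se:model}, we consider data drawn from the Bayesian model with the structure prior $P(G) \propto c^{-|G|}$, where $|G|$ is the number of arcs. For variables with at most $r$ states and $c \geq 11rn$, we sample the posterior to any inverse-polynomial error in polynomial time, whatever the number of data points. Arcs may be undetectable, borderline, or nearly deterministic. We are not aware of an earlier guarantee of this kind for networks with more than one parent per node and an unknown node order.

The price is sparsity. Under our priors the expected indegree is a small constant, and the generating DAG falls into components of size $O(\log n)$. The prior $c = n$ of \citet{Nikzad2025} is a constant factor outside this range; we cover it only when a coarse ordering of the nodes into tiers is known. Our polynomials have large degrees, and we report no experiments.

\section{PRELIMINARIES}

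We first fix the model, and then review the moves and proof ideas on which we build.

\subsection{Modular Distributions and Bayesian Models}

Let $N = \{1,\ldots,n\}$ with $n \geq 2$. For a DAG $G$ on $N$, write $G_i$ for the parent set of $i$, and $G[B]$ for the subgraph induced by $B \subseteq N$. All DAGs have maximum indegree at most $d \geq 1$. We are given \emph{local scores} $\pi_i(S) \geq 0$ for $|S| \leq d$, with $\pi_i(\emptyset) > 0$. They define the \emph{modular distribution}
\[
	\pi(G) \propto \prod_{i \in N} \pi_i(G_i)\,.
\]
Scores may vanish, so pruned lists are allowed. Let $W$ be $n^2$ plus the sum over $i$ of the logarithm of the ratio between the largest and the smallest positive score of $i$. Then $\ln(1/\pi(G)) \leq W$ whenever $\pi(G) > 0$. Running times count arithmetic operations and random draws. We write $\TV$ and $\KL$ for total variation distance and Kullback--Leibler divergence.

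A \emph{Bayesian model with penalty $c$} draws $G$ from the prior $P(G) \propto c^{-|G|}$, and then a data matrix $X$ with density $\prod_i P_i(X_i \mid X_{G_i})$. Each factor is a conditional density of column $i$, with the parameters integrated out; it is positive when $G_i = \emptyset$. The posterior is modular with $\pi_i(S) = c^{-|S|} P_i(X_i \mid X_S)$.

The model is \emph{categorical} if each variable has at most $r$ states and, for $m$ data points,
\[
	P_i(X_i \mid X_S) = \prod_{\ell=1}^m p_{i\ell}(S)\,.
\]
Here $p_{i\ell}(S) \geq p_{\min} > 0$ is the predictive probability of $x_i^{(\ell)}$ given $x_S^{(\ell)}$ and the earlier entries of these columns. The BDeu model with equivalent sample size $\alpha$ is categorical, with $p_{\min} = \alpha r^{-d-1}/(m+\alpha)$.

A node set is \emph{ancestral} in $G$ if no arc enters it, and \emph{closed} if no arc leaves it. The \emph{closure} of a set consists of its nodes and their descendants. Unless we say ``strong,'' connectivity ignores arc directions. A \emph{loop} is a cycle in this undirected sense, so every component is either a \emph{tree} or \emph{loopy}. The \emph{loop number} of a graph is the number of arcs outside a spanning forest.

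\subsection{Earlier Moves and Ideas}

The edge reversal move \citep{Grzegorczyk2008} resamples the parents of two adjacent nodes, which remain adjacent. Markov blanket resampling \citep{Su2016} does the same for a node and its children. In both, the selected nodes are connected before and after the move, so the reverse move is easy to select. The blocked Gibbs sampler of \citet{Goudie2016} instead resamples $t$ uniformly chosen nodes. It can make any change to them, but it selects a given set only with probability $1/\binom{n}{t}$.

Our proofs use several known ideas. Exchanging parts of two independent samples underlies the path encodings of \citet{Jerrum1989} and the disagreement argument of \citet{Berg1993}. A chain becomes \emph{locally stationary} long before it mixes, because its divergence from the target cannot keep decreasing \citep{Liu2024}. Introducing data gradually is standard in sequential Monte Carlo \citep{Chopin2002}. Finally, the posterior averaged over the data is the prior, a fact often used in the study of planted models \citep{Zdeborova2016}. The main new ingredient is an exchange property of DAGs, Lemma~\ref{lem:growth}.

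\section{CONNECTED MOVES}
\label{se:moves}

Fix a size bound $t \in \{1,\ldots,n\}$.

\begin{definition}[block]
A nonempty set $B$ of at most $t$ nodes is a \emph{block} of $G$ if
(i)~$B$ is closed in $G$,
(ii)~at most one component of $G[B]$ is a tree, and
(iii)~the loop number of $G[N \setminus B]$ is at most $2dt$.
\end{definition}

In a forest, the blocks are just the small connected closed sets. In general, a block may include loopy pieces located elsewhere; condition (iii) ensures that there are few places to look for them. Put $M := n2^{4dt}$.

\begin{description}
\item[Algorithm~C] (One connected move from $G$)
\item[C1] List the blocks of $G$. Select each with probability $1/M$; with the remaining probability, return $G$.
\item[C2] If $B$ was selected, return a draw $G'$ from $\pi$, conditioned on $G'_i = G_i$ for all $i \notin B$ and on $B$ being a block of $G'$.
\end{description}

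\begin{proposition}[Suppl.~\ref{su:impl}]\label{prop:impl}
Every DAG has at most $M$ blocks, and Algorithm~C can be implemented in time $2^{O(dt)} n^{d+O(1)}$.
\end{proposition}

A block has the same selection probability before and after the move, so the chain is reversible with respect to $\pi$. A \emph{run of length $T$} returns the state after $k$ moves, with $k$ uniform in $\{0,\ldots,T-1\}$.

\section{CHECKABLE CONVERGENCE}
\label{se:check}

We next show that a run can be far from the posterior only if its own output has large components.

\subsection{Theory}

\begin{definition}[fragment size]
Let $\frag(G)$ be the total size of the loopy components of $G$ plus the size of its largest tree component. For a distribution $\rho$ on DAGs, let
\[
	\Phi_t(\rho) := \sum_{G \,:\, \frag(G) > t} \rho(G)\, 2^{\min\{\frag(G),\, 5dt\}}\,.
\]
\end{definition}

For example, suppose $\rho(\frag \geq k) \leq n^{O(1)} \lambda^{-k}$ for all $k$ and a constant $\lambda > 2$. Then $n^2\Phi_t(\rho) \leq \epsilon$ for some $t = O(\log(n/\epsilon))$.

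\begin{theorem}[Suppl.~\ref{su:main}]\label{thm:check}
Let $\pi$ be any modular distribution and $\rho_0$ any initial distribution with $\KL(\rho_0 \| \pi) \leq w$. Let $\rho$ be the output distribution of a run of Algorithm~C of length $T \geq 8 \cdot 16^t n^2 M^4 w/\epsilon^2$. Then
\[
	\TV(\rho, \pi) \leq \epsilon + n^2\, \Phi_t(\rho)\,.
\]
\end{theorem}

One may take $w = W$ for any start in the support of $\pi$. For fixed $d$ and $t = O(\log(n/\epsilon))$, the running time is then polynomial in $n$, $W$, and $1/\epsilon$.

The proof compares an output $G$ with an independent draw $H$ from $\pi$. To \emph{swap} a node set $K$ in the pair $(G,H)$ is to exchange $G_i$ and $H_i$ for all $i \in K$. This preserves the union $G \cup H$. If both resulting graphs are acyclic, it also preserves the product $\pi(G)\pi(H)$. A strong component of $G \cup H$ can always be swapped, and swapping all of them exchanges the two graphs. The difficulty is that a strong component may be large, as we know nothing about $H$. The next lemma shows that, in this case, connected moves can make the components of $G$ grow.

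\begin{lemma}\label{lem:growth}
Let $G$ and $H$ be DAGs on a set $D$ such that $G \cup H$ is strongly connected. Let $C \neq D$ be a tree component of $G$. Then swapping some subset of $C$ gives DAGs $(G', H')$ such that $G'[C]$ is connected, but $C$ is not a tree component of $G'$.
\end{lemma}

In words, $C$ stays in one piece and acquires a loop or an outside parent.

\begin{proof}
Write $(G^K, H^K)$ for the result of swapping $K$. Call a nonempty $K \subseteq C$ \emph{movable} if $K$ is ancestral in $G$ and $G^K$ is acyclic. Then $H^K$ is acyclic too: no arc of it enters $K$, and it agrees with $G$ on $K$ and with $H$ elsewhere. The set $C$ is movable, because it is ancestral and closed in $G$. Let $K$ be a minimal movable set. We claim that $G^K[C]$ is connected.

Suppose not, and color the nodes of $C$ by their components in $G^K[C]$. Delete from the tree $G[C]$ all arcs that join different colors. The resulting pieces are monochromatic, and the deleted arcs form an oriented tree on at least two pieces. Let $Z$ be a sink of this tree. Thus $Z$ is closed in $G$, some arc $pz$ of $G$ enters $Z$, and all arcs entering $Z$ come from other colors. The arc $pz$ is not in $G^K$, so $z \in K$. As $K$ is ancestral, $p \in K$. Hence $K' := K \setminus Z$ is a nonempty proper subset of $K$, and it is ancestral in $G$ because $Z$ is closed.

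By minimality, $G^{K'}$ has a directed cycle, which must lie in $C$. In $G^{K'}$, the nodes of $Z$ have their parents from $G$, and all other nodes have their parents from $G^K$. Both graphs are acyclic, so the cycle neither stays in $Z$ nor avoids it. It therefore enters $Z$ from another color, and somewhere it passes from the color of $Z$ to another color. The latter arc has its head outside $Z$, so it belongs to $G^K[C]$. This contradicts the coloring and proves the claim.

Swap $K$, and repeat the construction as long as $C$ is a tree component of the first graph. Suppose this never ends, and let $I \subseteq C$ be the nonempty set of nodes swapped infinitely often. Whenever a node is swapped, so are its current parents in the first graph. The current parent set of $i \in I$ alternates between $G_i$ and $H_i$, so $I$ contains both. Thus no arc of $G \cup H$ enters $I \neq D$, contradicting strong connectivity.
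\end{proof}

The roles of the two graphs can be reversed. We then get a bound in terms of the target alone, but we need moves on arbitrary sets.

\begin{theorem}[Suppl.~\ref{su:main}]\label{thm:gibbs}
Let $\pi$ be any modular distribution. From any DAG in its support, a run of the blocked Gibbs sampler on $t$ nodes attains $\TV(\rho,\pi) \leq \epsilon + n^2\, \Phi_t(\pi)$ in time $n^{O(dt)} W/\epsilon^2$.
\end{theorem}

\begin{remark}
Small sets of ancestors and descendants would not be enough. Given a cubic graph, let each node have score $1$ for the empty set, score $4^n$ for its set of neighbors, and no other positive score. In every DAG of positive probability, each node has at most three ancestors and three descendants, and the nodes with parents form an independent set. With probability at least $1-2^{-n}$, this set has maximum size. Sampling is therefore NP-hard.
\end{remark}

\subsection{A Convergence Test}

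Since $\Phi_t(\rho)$ is the mean of a bounded function of the output, it can be estimated. Make $\lceil 6n^2 2^{5dt} \epsilon^{-1} \ln(1/\delta) \rceil$ independent runs as in Theorem~\ref{thm:check}, with $w = W$. \emph{Accept} if their empirical distribution $\hat\rho$ satisfies $\Phi_t(\hat\rho) \leq \epsilon/n^2$.

\begin{corollary}\label{cor:test}
For any local scores and any initial distribution on the support of $\pi$, the test accepts with probability at most $\delta$ if $\TV(\rho,\pi) > 3\epsilon$. It accepts with probability at least $1-\delta$ if $\Phi_t(\rho) \leq \epsilon/(2n^2)$.
\end{corollary}

\begin{proof}
In the first case, $\Phi_t(\rho) > 2\epsilon/n^2$ by Theorem~\ref{thm:check}. Both claims now follow from the multiplicative Chernoff bounds for variables in $[0, 2^{5dt}]$.
\end{proof}

\section{DATA FROM THE MODEL}
\label{se:model}

Theorem~\ref{thm:check} does not say that the components stay small; a chain started from a poor DAG might merge them. We prevent this by introducing the data gradually.

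Consider a categorical model, and put $b := \lceil n \ln(1/p_{\min}) \rceil$. Let $\pi^0$ be the prior. For $j = (\ell-1)b + a$ with $1 \leq \ell \leq m$ and $1 \leq a \leq b$, let $\pi^j$ have the local scores
\[
	\pi^j_i(S) := c^{-|S|}\, p_{i1}(S) \cdots p_{i,\ell-1}(S)\, p_{i\ell}(S)^{a/b}\,.
\]
Thus $\pi^{\ell b}$ is the posterior given the first $\ell$ data points.

\begin{description}
\item[Algorithm~A] (Annealing)
\item[A1] Draw the parent sets independently with probabilities proportional to $c^{-|S|}$, and repeat until the graph is acyclic.
\item[A2] For $j = 1, \ldots, mb$, replace the current DAG by the output of a run of Algorithm~C started from it, with target $\pi^j$.
\end{description}

\begin{theorem}[Suppl.~\ref{su:model}]\label{thm:model}
Let $X$ be drawn from a Bayesian model with penalty $c$ and maximum indegree $d$. In each of the following cases, one can draw a DAG from a distribution $\rho_X$ with $\E_X \TV\big(\rho_X, P(\cdot \mid X)\big) \leq \epsilon$.
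\begin{enumerate}
\item[(i)] The model is categorical, $c \geq 11rn$, and the number $m$ of data points is arbitrary. Algorithm~A then takes expected time $(rnmb/\epsilon)^{O(d)}$.
\item[(ii)] The likelihood is arbitrary and $c \geq 11n$. Given the local scores, the blocked Gibbs sampler then takes time $W n^{O(d \log(n/\epsilon))}$.
\end{enumerate}
\end{theorem}

For BDeu with fixed $d$, $r$, and $\alpha$, the time in (i) is polynomial in $n$, $m$, and $1/\epsilon$. Part (ii) covers Gaussian models, for instance. By Markov's inequality, replacing $\epsilon$ by $\delta\epsilon$ gives error at most $\epsilon$ with probability $1-\delta$ over the data. Independent repetitions then estimate all arc posterior probabilities simultaneously.

\begin{remark}
In case (i), the user need not trust the model to trust the sample. Choose $t$ so that $\E_X \Phi_t(\pi^{mb}) \leq \delta\epsilon/(4n^2)$, using \eqref{eq:tail} below. Run Algorithm~A, with its own larger size bound, to expected error $2^{-5dt}\delta\epsilon/(4n^2)$, and use its output as the start in Corollary~\ref{cor:test}. Then $\E_X \Phi_t(\rho) \leq \delta\epsilon/(2n^2)$. So the test, which is sound for all data, accepts data from the model with probability at least $1-2\delta$. For fixed $d$, the time remains polynomial.
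\end{remark}

Denser networks are covered if a coarse order is known. Suppose the nodes are divided into ordered \emph{tiers}, and the prior is restricted to DAGs with no arc from a later tier to an earlier one.

\begin{corollary}[Suppl.~\ref{su:tiers}]\label{cor:tiers}
The error and time bounds of Theorem~\ref{thm:model}(i) are attainable for any penalty $c$, provided that the tiers are known and each has at most $c/(11r)$ nodes.
\end{corollary}

For $c = n/\mu$, about $11r\mu$ equal tiers suffice. Arcs between tiers do not enter the argument, so the whole network need not have small components.

\section{CONCLUDING REMARKS}

We have shown that, for very sparse DAGs of bounded indegree, resampling the parents of connected groups of nodes gives a sampler whose convergence can be proved and checked. Strong or unfaithful dependencies are no obstacle. The reason is combinatorial: if a DAG has a small tree component, any other DAG that is entangled with it on a large scale supplies a local way to enlarge it or to give it a loop.

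The main open problem is to reach the penalty $c = n$ without known tiers. Our argument will not do this, since the prior then produces a giant component; properties of the likelihood will presumably be needed. It is also open whether Theorem~\ref{thm:model}(ii) can be made polynomial. Finally, our constants are far from practical, and the value of connected moves with small $t$ in existing samplers remains to be tested.

\clearpage
\appendix
\begin{center}
{\LARGE\bfseries Supplementary Materials}
\end{center}

\section{ALGORITHMS AND PROOFS}

This section implements the move, bounds how far a run is from local stationarity, turns that bound into a global one, and analyzes the annealing. For a node $v$, write $Y_v(G)$ for the union of the component of $v$ and all loopy components of $G$. Then $\frag(G) = \max_v |Y_v(G)|$, and every block of $G$ lies in some $Y_v(G)$.

\subsection{Proof of Proposition~\ref{prop:impl}}
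\label{su:impl}

Let $B$ be a block of $G$. Since $B$ is closed, at most $dt$ arcs touch it. So $G$ has loop number at most $3dt$; otherwise it has no blocks. Fix a spanning forest and mark the heads of the remaining arcs. Every loopy component of $G[B]$ contains a marked node. Hence the marked nodes in $B$, together with one more node of $B$, meet all components of $G[B]$. From these nodes we recover $B$ by a graph search: all children are in $B$, and for each parent we need one bit. This lists all blocks among $2^{3dt} \cdot n \cdot 2^{dt} = M$ candidates.

In step C2, conditions (i) and (iii) depend only on parent sets that do not change. It remains to ensure that $G'[B]$ is acyclic and has at most one tree component. For $i \in B$ and $S \subseteq B \setminus \{i\}$, let $g_i(S)$ be the sum of $\pi_i(S')$ over all $S'$ with $S' \cap B = S$. For $C \subseteq B$, let $F(C)$ be the sum of $y^{|\Gamma|}\prod_{i \in C} g_i(\Gamma_i)$ over the DAGs $\Gamma$ on $C$, a polynomial in $y$. Inclusion--exclusion over sinks \citep{Tian2009} gives $F(\emptyset) = 1$ and
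\[
	F(C) = \sum_{\emptyset \neq U \subseteq C} (-1)^{|U|+1} F(C \setminus U) \prod_{i \in U} \sum_{S \subseteq C \setminus U} g_i(S)\, y^{|S|}\,.
\]
The corresponding sum $F^*(C)$ over connected DAGs is obtained from
\[
	F(C) = \sum_{\min C \in U \subseteq C} F^*(U)\, F(C \setminus U)\,.
\]
Its coefficient of $y^{|C|-1}$ is the weight of the trees on $C$, and its other coefficients add up to the weight of the loopy connected DAGs. Using the latter weights in place of $F^*$ in the last recurrence gives the weight of the DAGs on $C$ with no tree component. One more sum, over the node set of the tree, gives the normalizing constant of C2. This takes $2^{O(t)}$ operations.

To sample, draw the sets $G'_i \cap B$ one at a time, recomputing the constant for each of the at most $2^t$ options. Then draw each $G'_i$ given $G'_i \cap B$. \qed

\subsection{Local Stationarity}

Let $P_B$ be the kernel that performs step C2 if $B$ is a block, and does nothing otherwise. The DAGs having the block $B$ are partitioned into classes by their parent sets outside $B$, and $P_B$ resamples from $\pi$ within a class. Define
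\[
	\Delta(\rho) := \sum_B \|\rho - \rho P_B\|_1\,.
\]
The next lemma is a form of the entropy argument used by \citet{Liu2024}.

\begin{lemma}\label{lem:local}
If $\KL(\rho_0 \| \pi) \leq w$, the output distribution $\rho$ of a run of length $T$ satisfies $\Delta(\rho) \leq M\sqrt{2w/T}$. The same holds for the blocked Gibbs sampler, with all sets of size $t$ as blocks and $\binom{n}{t}$ in place of $M$.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the distribution after $k$ moves. Put $h = \rho_k/\pi$, and let $h_B = \rho_k P_B/\pi$ be its average over each class. The value of $\rho_{k+1}/\pi$ at $G$ is a convex combination, with weight $1/M$ on $h_B(G)$ for each block $B$ of $G$ and the remaining weight on $h(G)$. By the convexity of $x \ln x$,
\[
	\KL(\rho_k \| \pi) - \KL(\rho_{k+1} \| \pi)
	\geq \frac{1}{M} \sum_B \big( \KL(\rho_k \| \pi) - \KL(\rho_k P_B \| \pi) \big)
	= \frac{1}{M} \sum_B \KL(\rho_k \| \rho_k P_B)\,.
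\]
The equality holds because $h_B$ is constant on each class.

Let $a_B$ be the probability under $\rho_k$ that $B$ is a block, so that $\sum_B a_B \leq M$. Pinsker's inequality, applied conditionally on this event, gives $\|\rho_k - \rho_k P_B\|_1^2 \leq 2a_B \KL(\rho_k \| \rho_k P_B)$. By the Cauchy--Schwarz inequality,
\[
	\Delta(\rho_k)^2 \leq 2M^2 \big( \KL(\rho_k \| \pi) - \KL(\rho_{k+1} \| \pi) \big)\,.
\]
Average over $k < T$ and use the convexity of $\Delta^2$.
\end{proof}

\subsection{From Local to Global}

A \emph{pair} is an ordered pair of DAGs in the support of $\pi$. Two pairs $(G,H)$ and $(G',H')$ are \emph{linked} if one is obtained from the other by swapping a subset of a common block of $G$ and $G'$. For a distribution $\omega$ on pairs, let $I(\omega)$ be the sum of $|\omega(z) - \omega(z')|$ over all unordered links $\{z,z'\}$.

\begin{lemma}\label{lem:global}
If $\omega$ has the marginals $\omega_1$ and $\omega_2$, then
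\[
	\TV(\omega_1, \omega_2) \leq 2^{t+1} n M\, I(\omega) + n^2\, \Phi_t(\omega_1)\,.
\]
\end{lemma}

\begin{proof}
For a node $v$, let $\tau_v$ swap the strong component of $G \cup H$ whose least node is $v$, and do nothing if there is none. A directed cycle created by a swap would lie within one strong component. Hence $\tau_v$ is an involution on pairs. The composition of all $\tau_v$ exchanges $G$ and $H$. Bijections preserve total variation distance, so the triangle inequality gives
\[
	\TV(\omega_1,\omega_2) \leq \sum_v \TV(\omega, \omega \circ \tau_v)
	= \sum_v \sum_z \big(\omega(z) - \omega(\tau_v z)\big)^+ .
\]
Fix $v$. It suffices to bound the inner sum by $2^{t+1} M I(\omega) + n\Phi_t(\omega_1)$. Consider a pair $z$ with $\tau_v z \neq z$, and let $D$ be the strong component of $v$.

\emph{The sequence of $z$.}
Put $z_0 = z$, and write $G^{(k)}$ for the first graph of $z_k$. As long as $G^{(k)}[D]$ has a tree component other than $D$, choose one, $C_k$, taking the one that contains $C_{k-1}$ if possible. Apply Lemma~\ref{lem:growth} to the graphs induced by $D$, and make the resulting swap in $z_k$ to get $z_{k+1}$. This is a pair, because any new directed cycle would lie in $D$. Each step reduces the number of tree components within $D$. So the sequence ends with some $z_e$ for which $G^{(e)}[D]$ is a tree or has only loopy components.

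For $k < e$, let $U_k$ be the union of $C_k$ and the loopy components of $G^{(k)}[D]$. The step keeps $C_k$ connected and changes no parent set outside it. By the choice of $C_{k+1}$, the sets $U_k$ are therefore increasing. Let $B_k$ be the closure of $U_k$ in $G^{(k)}$. A closure does not depend on the parent sets within the set being closed, so $B_k$ is also the closure in $G^{(k+1)}$. In both graphs, every component induced by $B_k$ meets $U_k$, and so contains $C_k$ or a loop.

If $\frag(G^{(k)}) \leq t$, it follows that $|B_k| \leq t$, and the loop number of $G^{(k)}$ is at most $dt$. Then $B_k$ is a block of both graphs, so $z_k$ and $z_{k+1}$ are linked. Moreover,
\begin{equation}\label{eq:decode}
	\text{$z$ is obtained from either of $z_k$ and $z_{k+1}$ by swapping a subset of $B_k$.}
\end{equation}

\emph{Case 1: $\frag(G^{(k)}) > t$ for some $k \leq e$.}
Take the least such $k$, and assign to $z$ the path of links from $z$ to $z_k$. Then $\omega(z)$ is at most $\omega(z_k)$ plus the absolute differences along the path. Given the endpoint $z_k = (G,H)$, we recover $z$ by swapping the empty set or a subset of a block of $G$, by \eqref{eq:decode}. There are at most $M2^t \leq n2^{5dt}$ such sets. As each lies in some $Y_u(G)$, there are also at most $n2^{\frag(G)}$ of them. So the terms $\omega(z_k)$ add up to at most $n\Phi_t(\omega_1)$ over all $z$ in this case.

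\emph{Case 2: $\frag(G^{(k)}) \leq t$ for all $k \leq e$.}
Let $B$ be the closure of $D$ in $G^{(e)}$. Then $|B| \leq t$, and $G^{(e)}[N \setminus B]$ has loop number at most $dt$. Swaps within $D$ change neither $B$ nor the graph outside it, so they leave the loop number of the first graph at most $2dt$. Now consider the sequence of $\tau_v z$. Its sets $B_k$ lie in $B$, so they are blocks and its consecutive pairs are linked. The last pairs of the two sequences differ by a swap within $D$, and their first graphs have the common block $B$. We thus get a path of links from $z$ to $\tau_v z$, which we assign to $z$. The difference $\omega(z) - \omega(\tau_v z)$ is at most the sum of the absolute differences along it.

\emph{Congestion.}
Shorten each path so that it uses no link twice. By \eqref{eq:decode}, a given link is used by at most $M2^t$ pairs in Case~1. It is used by at most $2^t$ pairs in Case~2, since the link and $v$ determine $D$, and $|D| \leq t$. The differences along all paths therefore add up to at most $2^{t+1} M I(\omega)$.
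\end{proof}

\subsection{Proofs of Theorems~\ref{thm:check} and~\ref{thm:gibbs}}
\label{su:main}

For Theorem~\ref{thm:check}, let $\omega(G,H) = \rho(G)\pi(H)$ and $h = \rho/\pi$. Consider a link between $(G,H)$ and $(G',H')$ with the common block $B$. By modularity, $\pi(G)\pi(H) = \pi(G')\pi(H')$. Also, $\rho P_B/\pi$ has the same value at $G$ and $G'$. Hence
\begin{align*}
	|\omega(G,H) - \omega(G',H')|
	&= \pi(G)\pi(H)\, |h(G) - h(G')| \\
	&\leq \pi(H)\, |\rho(G) - \rho P_B(G)| + \pi(H')\, |\rho(G') - \rho P_B(G')|\,.
\end{align*}
A given pair has at most $2^t$ links through a given block. Summing, we get $I(\omega) \leq 2^t \Delta(\rho)$. Lemmas~\ref{lem:local} and~\ref{lem:global} now give
\[
	\TV(\rho,\pi) \leq 2 \cdot 4^t n M^2 \sqrt{2w/T} + n^2\, \Phi_t(\rho)\,,
\]
and the first term is at most $\epsilon$ by the choice of $T$.

For Theorem~\ref{thm:gibbs}, let $\omega(G,H) = \pi(G)\rho(H)$ instead. Along a link, the second graph changes only within some set of $t$ nodes. The same calculation gives $I(\omega) \leq 2^t \Delta(\rho)$, with $\Delta$ defined by the Gibbs updates. Hence
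\[
	\TV(\rho,\pi) \leq 2 \cdot 4^t n M \binom{n}{t} \sqrt{2W/T} + n^2\, \Phi_t(\pi)\,.
\]
Thus $T = n^{O(dt)} W/\epsilon^2$ suffices, and each update takes time $n^{O(dt)}$ by enumeration. \qed

\subsection{Proof of Theorem~\ref{thm:model}}
\label{su:model}

A posterior averages to the prior, but most of the distributions $\pi^j$ are not posteriors. Another swap shows that this costs only a factor $r$ per node.

\begin{lemma}\label{lem:temper}
In a categorical model, let $\Gamma$ be a DAG on $Y \subseteq N$. For every $j$,
\[
	\E_X\, \pi^j\big(\text{$Y$ is a union of components of $G$, and $G[Y] = \Gamma$}\big)
	\leq r^{|Y|}\, P\big(G[Y] = \Gamma\big)\,.
\]
\end{lemma}

\begin{proof}
The case $j = 0$ is trivial. Let $j = (\ell-1)b + a$, and write $\pi = \pi^{\ell b}$. Then $\pi^j_i = \pi_i u_i$, where $1 \leq u_i(S) \leq 1/p_{i\ell}(S)$. Let $H$ be a DAG in the stated event, and let $G$ be any DAG. Swap $Y$ to get $(G',H')$. The set $Y$ is ancestral in $G'$ and closed in $H'$, so both graphs are acyclic. The map is injective, and
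\[
	\pi(G)\, \pi^j(H) = \pi(G')\, \pi^j(H') \prod_{i \in Y} \frac{u_i(\Gamma_i)}{u_i(G_i)}
	\leq \frac{\pi(G')\, \pi^j(H')}{\prod_{i \in Y} p_{i\ell}(\Gamma_i)}\,.
\]
Let $\mathcal{A}$ be the event that each $i \in Y$ has the parent set $\Gamma_i$. Summing over $G$ and $H$ bounds the probability in the lemma by $\pi(\mathcal{A})/\prod_{i \in Y} p_{i\ell}(\Gamma_i)$.

By Bayes' rule, the expectation of this bound is $P(\mathcal{A})$ times the conditional expectation of $1/\prod_{i \in Y} p_{i\ell}(\Gamma_i)$ given $\mathcal{A}$. Given $\mathcal{A}$ and the earlier data points, the product is exactly the probability of $x_Y^{(\ell)}$, because $Y$ is ancestral. The expectation of its reciprocal is the number of joint states of $Y$, which is at most $r^{|Y|}$.
\end{proof}

We next bound the fragment size. Under the prior, any $k$ given arcs are all present with probability at most $c^{-k}$, since deleting them is injective and multiplies the weight by $c^k$.

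Suppose $Y_v(G) = Y$ and $|Y| = k$. Then the nodes of $Y \setminus \{v\}$ can be assigned distinct incident arcs of $G[Y]$. Indeed, root a spanning tree of each component, and assign to each node the arc that leads toward the root. For the component of $v$, the root is $v$. For any other component, take as the root an end of an arc outside the spanning tree, and assign it that arc. There are at most $(2k)^{k-1}$ possible assignments. Lemma~\ref{lem:temper} and the inequality $k^k/k! \leq e^k$ give
\[
	\E_X\, \pi^j\big(|Y_v| = k\big) \leq r^k \binom{n-1}{k-1} \Big(\frac{2k}{c}\Big)^{k-1}
	\leq er \Big(\frac{2ern}{c}\Big)^{k-1}.
\]
If $c \geq 11rn$, then $4ern/c < 0.99$. Multiplying by $2^k$ and summing over $v$ and $k > t$, we obtain
\begin{equation}\label{eq:tail}
	\E_X\, \Phi_t(\pi^j) \leq 2ern \sum_{k > t} 0.99^{k-1} \leq 600\, rn \cdot 0.99^t\,.
\end{equation}

\emph{Part (i).}
Step A1 samples the prior exactly. In one trial, the expected number of directed cycles is at most $\sum_{k \geq 2} (n/c)^k < 1/2$, so fewer than two trials are needed on average.

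Passing from $j-1$ to $j$ multiplies the product of the local scores by a factor between $p_{\min}^{n/b} \geq 1/e$ and $1$. Hence $\pi^{j-1} \leq e\pi^j$ pointwise, and $\KL(\pi^{j-1} \| \pi^j) \leq 1$. Choose the run length by Theorem~\ref{thm:check}, with $w = 1$ and error $\epsilon/(2mb)$.

Suppose first that run $j$ starts exactly from $\pi^{j-1}$. Since $\pi^j$ is stationary, the output distribution $\tilde\rho^j$ also satisfies $\tilde\rho^j \leq e\pi^j$. So $\Phi_t(\tilde\rho^j) \leq e\,\Phi_t(\pi^j)$, and Theorem~\ref{thm:check} gives
\[
	\TV(\tilde\rho^j, \pi^j) \leq \frac{\epsilon}{2mb} + e n^2\, \Phi_t(\pi^j)\,.
\]
A run is a Markov kernel and cannot increase total variation distance, so the errors of the actual runs at most add up. By \eqref{eq:tail},
\[
	\E_X \TV\big(\rho_X, \pi^{mb}\big) \leq \epsilon/2 + 600\, e\, r n^3 mb \cdot 0.99^t\,.
\]
This is at most $\epsilon$ for some $t = O(\log(rnmb/\epsilon))$. If that value exceeds $n$, take $t = n$, for which $\Phi_t$ vanishes. By Proposition~\ref{prop:impl} and the choice of the run length, the total time is $(rnmb/\epsilon)^{O(d)}$.

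\emph{Part (ii).}
The posterior $\pi$ satisfies $\E_X \pi(G) = P(G)$. The counting argument therefore gives \eqref{eq:tail} for $\pi$, with $r$ replaced by $1$. Apply Theorem~\ref{thm:gibbs} from the empty DAG, with error $\epsilon/2$ and $t = O(\log(n/\epsilon))$, again capped at $n$. \qed

\subsection{Proof of Corollary~\ref{cor:tiers}}
\label{su:tiers}

A directed cycle cannot leave a tier. So under every $\pi^j$, the parent sets of different tiers are independent. For a tier $V$, the distribution of $G[V]$ is modular: the score of $S \subseteq V$ is the sum of $\pi^j_i(S')$ over the allowed $S'$ with $S' \cap V = S$. We run Algorithm~A on these scores, with error $\epsilon/n$, and then draw each full parent set given its part in $V$.

The bound $\pi^{j-1} \leq e\pi^j$ passes to these marginals. Lemma~\ref{lem:temper} holds for $Y \subseteq V$, with components taken in $G[V]$. To see this, fix the full parent sets of the nodes in $Y$, which lie in $Y$ and the earlier tiers, and repeat the proof. The swap preserves acyclicity within each tier. In the last step, condition also on the entries of the earlier tiers, whose union with $Y$ is ancestral. Then sum over the parents in earlier tiers. Finally, the bounds for step A1 and for \eqref{eq:tail} involve only arcs within $V$, so they require only $c \geq 11r|V|$. \qed

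\end{document}
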